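# Twist Order versus Readout Depth on the Maxmin Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Set Twister (Zhou, Rao, and Ribeiro 2021) multiplies $k$ sum-pooled features so that a simpler readout network can suffice. We ask how far this exchange can go on *maxmin*, a task introduced with the architecture. The input is a sequence of $n$ integers from $\{0,\dots,n\}$, with repetitions allowed. Its largest nearest-neighbor distance must be computed to within $1/3$ on every input.

With two hidden ReLU layers in the readout, $k=1$ suffices at polynomial size. With one hidden ReLU or tanh layer, whose total output weight and pre-activations are polynomially bounded, we prove that the least order is $n^{1/2\pm o(1)}$. For tanh, order $n^{\Omega(1)}$ remains necessary when only the total output weight is polynomially bounded. In that setting, order $O(\log^2 n)$ would suffice if the hidden units did not have to be permutation-invariant. With an affine readout, the least order is $\Theta(n^{3/4})$. This last proof removes the polylogarithmic loss from the Bun–Kothari–Thaler lower bound on the approximate degree of surjectivity. All lower bounds allow arbitrary encoders and any number of branches.

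## 1 Introduction

A network for unordered data can model interactions among its inputs in the pooling stage or in the readout $\rho$ that follows it. DeepSets (Zaheer et al. 2017) pools by summation and leaves all interactions to $\rho$. Set Twister (Zhou, Rao, and Ribeiro 2021) inserts products of $k$ pooled features before $\rho$. Its authors show that the corresponding function classes grow with $k$, and they argue that the richer representation permits a simpler readout.

Both architectures are universal when $\rho$ is unrestricted, so this advantage has to be measured with a restricted readout. Zhou et al. supply a natural test. They introduce the maxmin task and train on it with a readout of one hidden layer. In an ablation they use a linear readout. We ask how large $k$ must be for these readouts to solve the task as the sequence length grows.

The case of one hidden layer meets a familiar obstacle. The standard lower bounds for such networks come from multiparty communication, and they stop working once the interaction order is logarithmic. Our bounds reach polynomial order by using permutation invariance. An invariant feature of order $k$ is a polynomial of degree at most $k$ in the multiplicities of the input values, and multiplicities range over long intervals.

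**Contributions.** For length $n$, vocabulary $\{0,\dots,n\}$ and worst-case error $1/3$, we obtain the following bounds.

| Readout | Restriction | Least order $k$ |
|---|---|---|
| Affine | None | $\Theta(n^{3/4})$ |
| One hidden layer, ReLU or tanh | Polynomial output weight and pre-activations | $n^{1/2\pm o(1)}$ |
| One hidden layer, tanh | Polynomial output weight | Between $n^{\Omega(1)}$ and $O(\sqrt{n\log n})$ |
| Two hidden layers, ReLU | Polynomial size and weights | $1$ |

The lower bounds in the middle rows are the main results. They show that twisting can replace a layer of the readout on this task, but only at polynomial order. The first row sharpens known techniques to a bound that is tight up to a constant factor. The last row is elementary.

## 2 The Architecture and the Task

Fix a length $n\ge2$ and a vocabulary $\{0,\dots,V\}$ with $1\le V\le n$. Inputs are sequences $h=(h_1,\dots,h_n)$ over the vocabulary.

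**Definition 1 (Set Twister).** Let $1\le k\le M$, and let $\phi_1,\dots,\phi_M$ be arbitrary maps from the vocabulary to $\mathbb R^{d_{\rm rep}}$. A Set Twister of order $k$ computes $\rho(\bar f(h))$, where

$$
\bar f(h)=\sum_{1\le u_1\le\dots\le u_k\le M}\alpha_{u_1,\dots,u_k}\odot\Big(\sum_i\phi_{u_1}(h_i)\Big)\odot\cdots\odot\Big(\sum_i\phi_{u_k}(h_i)\Big).
$$

The coefficients $\alpha_{u_1,\dots,u_k}$ lie in $\mathbb R^{d_{\rm rep}}$, and $\odot$ is the coordinatewise product.

**Definition 2 (Readout with one hidden layer).** Such a readout has the form

$$
\rho(z)=a_0+\sum_{r\ge1} a_r\,\sigma(\langle w_r,z\rangle+b_r),
$$

with finitely many terms. The *output weight* and the *pre-activation bound* of the resulting network are

$$
W=\sum_{r\ge1}|a_r|,\qquad B=\max_{r,h}\,|\langle w_r,\bar f(h)\rangle+b_r|.
$$

The quantity $B$ bounds only the values that reach the hidden units. The encoders and the coefficients $\alpha$ may be arbitrarily large.

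**Definition 3 (Maxmin).** Let

$$
\operatorname{maxmin}(h)=\max_i\min_{j\ne i}|h_i-h_j|.
$$

A network *solves maxmin* if its error is at most $1/3$ on every input.

The condition $j\ne i$ is implicit in Zhou et al., who score a prediction by rounding it. Definition 3 asks for correct rounding with a constant margin.

**Histograms:** Let $c_v$ be the number of occurrences of $v$ in $h$. Since $\sum_i\phi(h_i)=\sum_v c_v\phi(v)$, every affine function of $\bar f(h)$ is a polynomial in $c$ of degree at most $k$.

Conversely, any such polynomial can be made homogeneous of degree $k$ using $\sum_vc_v/n=1$. It is then computed by a Set Twister with indicator encoders, $M=\max(V+1,k)$ and $d_{\rm rep}=1$.

**Scope of the lower bounds:** They use only this polynomial description. Hence they also apply to sums of an arbitrary kernel over $k$-tuples, including $k$-ary Janossy pooling (Murphy et al. 2019). They apply to the single-hop node model of Zhou et al. at a node of degree $n$, because fixing the node's own feature only shifts the biases.

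## 3 Analysis of the Twist Order

Throughout, $\gamma>0$ denotes a sufficiently small absolute constant and $C$ a sufficiently large one. Complete proofs are in the Supplementary Material. We begin with the readout used in the main synthetic experiments of Zhou et al.

**Theorem 1.** *Let $V=n$, and consider readouts with one hidden layer.*

*(a) Suppose $\sigma$ is $1$-Lipschitz and $n/k^2\ge C$. Every Set Twister of order $k$ that solves maxmin satisfies*

$$
WB\ \ge\ \exp\!\big(\gamma\ln^2(n/k^2)\big).
$$

*(b) For $\sigma$ equal to ReLU or tanh, some Set Twister with $M=k=O(\sqrt{n\log n})$ solves maxmin. It has $d_{\rm rep}=n(n+1)$, one nonzero coefficient vector $\alpha$, at most $2n$ hidden units, $W=O(n)$ and $B=O(n\log n)$.*

For any fixed $a\ge3$, the least order compatible with $WB\le n^a$ therefore lies between $\sqrt n\,e^{-O(\sqrt{\log n})}$ and $O(\sqrt{n\log n})$. At order $n^{1/2-\delta}$, with $\delta>0$ fixed, $WB$ must be $n^{\Omega(\log n)}$.

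Products of sums can be very large, so one might hope to escape Theorem 1 by saturating the activations. The next theorem puts no bound on anything before the hidden layer.

**Theorem 2.** *Let $V=n\ge C$ and $k\le n^\gamma$. Let $\sigma:\mathbb R\to[-1,1]$ be nondecreasing. Every Set Twister of order $k$ that solves maxmin with one hidden layer satisfies*

$$
W\ \ge\ \exp\!\Big(\gamma\,\frac{\ln^2 n}{\ln(2k+1)}\Big).
$$

In particular, $W\le n^a$ with $a\ge1$ forces $2k+1\ge n^{\gamma/a}$. When the hidden layer is removed, we can determine the order up to a constant factor.

**Theorem 3.** *For $n\ge 2$ and $1\le V\le n$, the least order of a Set Twister that solves maxmin with an affine readout is $\Theta(n^{1/2}V^{1/4})$. Here $M$ and all coefficients are unrestricted.*

The three lower bounds pass through one subproblem. Write $\mathbb N=\{0,1,\dots\}$ and $|x|=\sum_vx_v$, and define

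$$
\Delta_{R,N}=\{x\in\mathbb N^R:|x|\le N\},\qquad \operatorname{MISS}(x)=\mathbf 1[x_v=0\text{ for some }v].
$$

Suppose $1\le R\le V$ and $R+N+2\le n$. Given $x\in\Delta_{R,N}$, form a sequence $h(x)$ with $1+x_v$ copies of each $v\in\{1,\dots,R\}$, and fill the remaining positions with zeros. There are at least two zeros. A value $v$ occurs exactly once precisely when $x_v=0$, and its nearest neighbor is then at distance one. Thus

$$
\operatorname{maxmin}(h(x))=\operatorname{MISS}(x).\tag{1}
$$

The histogram of $h(x)$ is affine in $x$, so this substitution does not increase degrees.

Theorems 1(a) and 2 rest on the following lemma.

**Lemma 1.** *Let $u,D,k$ be positive integers with*

$$
D\le\tfrac1{1000}\log_2u,\qquad \binom{D+2k}{D}\le u^{1/10}.
$$

*Suppose $G=a_0+\sum_{r\ge1}a_r\mathbf 1[P_r>0]$, where each $P_r$ is a real polynomial of degree at most $k$. If $|G-\operatorname{MISS}|\le3/8$ on $\Delta_{u,2u}$, then $\sum_{r\ge1}|a_r|\ge u^{0.03D}$.*

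The proof writes the multiplicities as squares $(y_j-b)^2$ in a few integer parameters $y_j$. On this family of inputs, MISS is an OR of membership tests that we are free to choose. The hidden units become polynomial thresholds in few variables, and there are few enough of them to defeat with a random choice of tests.

To reach order $\sqrt n$, we use a second lemma. It says that a bounded feature has much smaller effective order on inputs that consist mostly of zeros. Let $P_{\le D}$ denote the sum of the terms of $P$ of degree at most $D$.

**Lemma 2.** *Let $P$ have degree at most $k$, where $k\ge1$, and satisfy $|P|\le B$ on $\Delta_{R,N}$. Let $N'\ge1$, suppose $J=\lfloor N/N'\rfloor\ge4k^2$, and put $\theta=2k^2/J$. Then $|P-P_{\le D}|\le2B\theta^D$ on $\Delta_{R,N'}$ for every integer $D\ge0$.*

The lower bound in Theorem 3 follows from a degree bound.

**Lemma 3.** *For $1\le R\le N/2$, every polynomial within $1/3$ of MISS on $\Delta_{R,N}$ has degree $\Omega(N^{1/2}R^{1/4})$.*

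Surjectivity is the function $\mathrm{AND}_R\circ\mathrm{OR}_N$ on Boolean matrices with at most $N$ ones. Symmetrizing each block turns an approximating polynomial for it into one for $1-\operatorname{MISS}$, without raising the degree. Lemma 3 therefore matches the upper bound $O(N^{1/2}R^{1/4})$ of Sherstov (2018).

Two constructions show that the hypotheses on depth and invariance are needed.

**Proposition 1.** *Let $V=n$. DeepSets ($M=k=1$) computes maxmin exactly with a readout of two hidden ReLU layers, $O(n^2)$ units, and weights in $[-2,2]$.*

**Proposition 2.** *Let $V=n$. Allow each pre-activation to be any sum of functions of at most $k$ positions of $h$, without requiring permutation invariance. Then one hidden tanh layer, with polynomially many units and $W\le n$, solves maxmin for some $k=O(\log^2n)$.*

Proposition 2, like Theorem 2, leaves $B$ unrestricted. Together they show that making the hidden units invariant raises the required order from polylogarithmic to polynomial.

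## 4 Related Work

**Permutation-invariant networks.** Wagstaff et al. (2022) bound the latent dimension that DeepSets needs for universality. Syed, Nambiar, and Siegel (2026) give such bounds for Janossy pooling. These results restrict the latent dimension and leave the readout free, whereas ours do the opposite. Zweig and Bruna (2022) separate DeepSets from pairwise networks with analytic activations. The preprint *The Cost of Symmetry* (2026) studies invariant networks through circuit models.

**Polynomial approximation.** The closest work to Theorem 3 concerns surjectivity. Bun, Kothari, and Thaler (2018) prove the lower bound $\tilde\Omega(n^{3/4})$, Sherstov (2018) proves $O(n^{3/4})$, and Sherstov and Thaler (2019) treat vanishing error. The exponent $3/4$ is thus due to these works. The published lower bounds that we know of lose polylogarithmic factors, which Lemma 3 removes.

Our proof of Lemma 3 follows the composition strategy of Bun et al. It combines a variant of the dual polynomial of Špalek (2008) with Sherstov's extrapolation argument and an exponential moment estimate. Our upper bound adapts Sherstov's construction to isolated points and sums it over distances. The degree $O(\sqrt{n\log(1/\varepsilon)})$ for approximating OR to error $\varepsilon$ appears in Buhrman et al. (1999).

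**Networks with one hidden layer.** Bun and Thaler (2019) show that the threshold degree of surjectivity is $\tilde\Theta(\sqrt n)$. This gives the exponent $1/2$ for a single threshold unit. Theorem 1 concerns sums of arbitrarily many units. The communication method for such sums (Håstad and Goldmann 1991; Nisan 1993) loses a factor exponential in the order.

Two ingredients of Lemma 1 are borrowed. Substituting squares for counts goes back to the one-in-a-box theorem of Minsky and Papert (1969). Converting approximate degree into a weight bound by composition is the idea behind the methods of Sherstov (2011) and Shi and Zhu (2009). We combine these with a counting argument in several parameters. Proposition 2 uses the probabilistic polynomials of Beigel, Reingold, and Spielman (1991) and Tarui (1993).

## 5 Conclusion

On maxmin with vocabulary $\{0,\dots,n\}$, going from two hidden readout layers to one raises the required twist order from $1$ to $n^{1/2\pm o(1)}$, when output weight and pre-activations are polynomially bounded. An affine readout requires order $\Theta(n^{3/4})$. More branches or stronger encoders cannot lower these orders.

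The bounds are asymptotic and concern worst-case inputs with repeated values. Their constants are large, so they do not predict accuracy on the short random sequences used by Zhou et al. We leave open whether the exponent $1/2$ persists with unrestricted pre-activations. It is also open whether the quasipolynomial bounds of Theorems 1 and 2 can be made exponential.

# Supplementary Material

## A Proof of results

We use four standard facts.

**(F1) Markov's polynomial inequality.** If $p$ has degree at most $k$, then $\|p'\|_\infty\le(2k^2/J)\|p\|_\infty$ on $[0,J]$.

**(F2) Degree bound for OR** (Nisan and Szegedy 1994). Suppose a polynomial $Q$ maps $\{0,1\}^L$ into an interval of length $H$. Suppose also that $Q(z)\ge Q(0)+\delta$ whenever $|z|=1$, where $\delta>0$. Then $\deg Q\ge\sqrt{L\delta/(\delta+H)}$.

**(F3) Hypercontractivity** (O'Donnell 2014, Chapter 9). A polynomial $X$ of degree at most $D$ in independent uniform signs satisfies $\|X\|_q\le(q-1)^{D/2}\|X\|_2$ for $q\ge2$.

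**(F4) Counting thresholds** (Anthony and Bartlett 1999, Chapter 3). Let $p$ range over a $\nu$-dimensional space of real functions on $m$ points. There are at most $(m+1)^\nu$ distinct functions $\mathbf 1[p>0]$.

We write $[m]=\{1,\dots,m\}$ and denote the Chebyshev polynomials by $T_m$.

### A.1 Lower bounds for one hidden layer

**Proof of Lemma 1.** Since $D\ge1$, we have $u\ge2^{1000}$. Set

$$
L=12D^2,\qquad \ell=\lfloor u^{1/4}\rfloor,\qquad \nu=\binom{D+2k}{D},\qquad q=\lceil \nu D\log_2u\rceil+L+1.
$$

The hypotheses give

$$
4L\ell^3\le u,\qquad q\le u^{1/10}\log_2^2u\le\sqrt\ell.
$$

*Step 1: choosing the tests.* Take independent uniform signs $\epsilon_{j,a}$ for $j\in[L]$ and $a\in[\ell]$. Define $\chi_j:[2\ell]\to\{\pm1\}$ by

$$
\chi_j(2a-1)=\epsilon_{j,a},\qquad \chi_j(2a)=-\epsilon_{j,a}.
$$

Each $\chi_j$ takes each sign exactly $\ell$ times.

Fix $S\subseteq[L]$ of size $D$. Fix also a function $g=\mathbf 1[p>0]$ on $[2\ell]^S$, where $\deg p\le2k$. For uniform $y$, put

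$$
X_{S,g}=\mathbb E_y\Big[g(y)\prod_{j\in S}\chi_j(y_j)\Big]=\ell^{-D}\sum_{a\in[\ell]^S}\beta_a\prod_{j\in S}\epsilon_{j,a_j}.
$$

Each $\beta_a$ is a signed average of $2^D$ values of $g$, so $|\beta_a|\le1$. Orthogonality gives $\|X_{S,g}\|_2\le\ell^{-D/2}$. By (F3), $\|X_{S,g}\|_q\le\ell^{-D/4}$. Hence $|X_{S,g}|>2\ell^{-D/4}$ with probability at most $2^{-q}$.

By (F4), the number of pairs $(S,g)$ is at most

$$
2^L\big((2\ell)^D+1\big)^\nu\le2^Lu^{D\nu}\le2^{q-1}.
$$

We can therefore fix the signs so that

$$
|X_{S,g}|\le2\ell^{-D/4}\quad\text{for every pair }(S,g).\tag{2}
$$

*Step 2: encoding the tests in multiplicities.* Assign a distinct coordinate in $[u]$ to each of the $L\ell$ pairs $(j,b)$ with $\chi_j(b)=-1$. For $y\in[2\ell]^L$, define $x(y)$ by

$$
x_{(j,b)}(y)=(y_j-b)^2,
$$

and set all remaining coordinates to $1$. Then $|x(y)|\le4L\ell^3+u\le2u$, so $x(y)\in\Delta_{u,2u}$.

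We have $\operatorname{MISS}(x(y))=1$ exactly when $\chi_j(y_j)=-1$ for some $j$. Each $P_r(x(y))$ has degree at most $2k$ in $y$.

*Step 3: averaging.* For $z\in\{\pm1\}^L$ and uniform $y$, let

$$
Q(z)=\mathbb E\big[G(x(y))\ \big|\ \chi_j(y_j)=z_j\text{ for all }j\big].
$$

Then $Q$ is within $3/8$ of $\mathbf 1[z\ne(1,\dots,1)]$. Since the $\chi_j$ are balanced, the Fourier coefficients of $Q$ are

$$
\widehat Q(S)=\mathbb E_y\Big[G(x(y))\prod_{j\in S}\chi_j(y_j)\Big].
$$

Let $|S|\ge D$. Choose $S'\subseteq S$ of size $D$ and condition on all $y_j$ with $j\notin S'$. The constant $a_0$ contributes zero, and (2) applies to every threshold in $G$. Writing $W_0=\sum_{r\ge1}|a_r|$, we get

$$
|\widehat Q(S)|\le2W_0\ell^{-D/4}.
$$

Suppose that $2^L\cdot2W_0\ell^{-D/4}\le1/24$. Deleting the Fourier terms of degree at least $D$ then leaves a polynomial of degree less than $D$ within $5/12$ of OR. After an affine change of variables, (F2) applies with $\delta=1/6$ and $H=11/6$. It forces degree at least $\sqrt{L/12}=D$, a contradiction.

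Thus $W_0>\ell^{D/4}2^{-12D^2}/48$. Finally,

$$
\ell^{D/4}\ge u^{0.05D},\qquad 2^{12D^2}\le u^{0.012D},\qquad 48\le u^{0.008D}.
$$

These inequalities give $W_0\ge u^{0.03D}$. ∎

**Proof of Lemma 2.** Let $P_i$ be the homogeneous part of $P$ of degree $i$. Fix $x\in\Delta_{R,N'}$ and put

$$
p(\lambda)=P(\lambda x)=\sum_iP_i(x)\lambda^i.
$$

Then $|p|\le B$ at the integers $0,\dots,J$. Every point of $[0,J]$ lies within $1/2$ of one of these. By (F1), $\|p\|_\infty\le B+\frac\theta2\|p\|_\infty$. Since $\theta\le1/2$, we obtain $\|p\|_\infty\le2B$.

Repeated use of (F1) gives $|P_i(x)|=|p^{(i)}(0)|/i!\le2B\theta^i$. Summing over $i>D$ proves the claim. ∎

To apply Lemma 1, we express activations through thresholds. If $P$ takes the values $p_0<\dots<p_m$ on a finite domain, then on that domain

$$
\sigma(P)=\sigma(p_0)+\sum_{i=1}^m\big(\sigma(p_i)-\sigma(p_{i-1})\big)\,\mathbf 1[P-p_{i-1}>0].\tag{3}
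$$

The absolute values of the threshold coefficients sum to at most $p_m-p_0$ if $\sigma$ is $1$-Lipschitz. They sum to at most $2$ if $\sigma$ is nondecreasing with values in $[-1,1]$.

**Proof of Theorem 1(a).** Put

$$
\Lambda=n/k^2,\qquad u=\lfloor\sqrt\Lambda\rfloor,\qquad N=\lfloor n/2\rfloor,\qquad D=\lfloor\tfrac1{1000}\log_2u\rfloor.
$$

For large $C$ we have $D\ge1$ and $u+N+2\le n$. By (1), the network approximates MISS to within $1/3$ on $\Delta_{u,N}$. Its pre-activations are polynomials of degree at most $k$, bounded by $B$ on this set.

Apply Lemma 2 with $N'=2u$. Here $J\ge n/(8u)$, so

$$
\theta\le16u/\Lambda\le16/u\le u^{-1/2}\le1/2.
$$

Truncate every pre-activation at degree $D$. On $\Delta_{u,2u}$, this changes the output by at most $2WBu^{-D/2}$. If that quantity exceeds $1/24$, then $WB>u^{D/2}/48$.

Otherwise, the truncated network is within $3/8$ of MISS on $\Delta_{u,2u}$. Its pre-activations there lie in $[-3B,3B]$. By (3), it is a constant plus a combination of thresholds of degree at most $D$, with total weight at most $6WB$. Since $\binom{3D}{D}\le2^{3D}\le u^{1/10}$, Lemma 1 gives $6WB\ge u^{0.03D}$.

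In both cases $\ln(WB)=\Omega(\ln^2\Lambda)$. ∎

**Proof of Theorem 2.** Let

$$
u=\lfloor n/4\rfloor,\qquad D=\Big\lfloor\frac{\log_2u}{1000\log_2(2k+1)}\Big\rfloor.
$$

For small $\gamma$ and large $C$, we have $D\ge1$ and $3u+2\le n$. Also $\binom{D+2k}{D}\le(2k+1)^D\le u^{1/1000}$.

By (1) and (3), the network yields a threshold combination of weight at most $2W$ that is within $1/3$ of MISS on $\Delta_{u,2u}$. Lemma 1 gives $2W\ge u^{0.03D}$, which implies the stated bound. ∎

### A.2 The lower bound for an affine readout

We first bound the growth of a polynomial outside its domain of approximation. This is a form of the extrapolation lemma of Sherstov (2018).

**Lemma 4.** *Let $\deg P\le K$, where $1\le K\le N$, and suppose $|P|\le H$ on $\Delta_{R,N}$. Then $|P(x)|\le He^{6K|x|/N}$ for all $x\in\mathbb N^R$ with $|x|>N$.*

*Proof.* Let $b=\lfloor N/K\rfloor$ and $q=\lceil|x|/b\rceil$, so that $K\le q\le3K|x|/N$. Write $x=x^1+\dots+x^q$ with $x^i\in\mathbb N^R$ and $|x^i|\le b$.

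On $\{0,1\}^q$, the function $y\mapsto P(\sum_iy_ix^i)$ is a multilinear polynomial of degree at most $K$. It is bounded by $H$ when $|y|\le K$. By Möbius inversion, each coefficient has absolute value at most $2^KH$. Evaluating at $y=(1,\dots,1)$ gives

$$
|P(x)|\le H(2eq/K)^K\le H(6e|x|/N)^K\le He^{6K|x|/N}.\qquad∎
$$

**Lemma 5.** *There is an absolute constant $C_0\ge1$ with the following property. For each integer $m\ge1$, there are finitely supported distributions $\mu_0,\mu_1$ on $\mathbb N$ with equal moments up to order $m$, such that*

$$
\mu_0(0)=0,\qquad \mu_1(0)\ge1/C_0,\qquad \mathbb E_{x\sim\mu_i}e^{x/(2m)}\le e^{C_0/m}\quad(i=0,1).
$$

*Proof.* Let $X=\{j^2:0\le j\le m\}\cup\{2,3\}$ and $\pi(z)=\prod_{x\in X}(z-x)$. Put $\omega(x)=\pi'(0)/\pi'(x)$ for $x\in X$. Then $\omega(0)=1$. Lagrange interpolation gives $\sum_x\omega(x)p(x)=0$ whenever $\deg p\le m+1$.

For $1\le j\le m$, direct calculation gives

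$$
|\omega(j^2)|=\frac{12}{(j^2-2)(j^2-3)}\cdot\frac{(m!)^2}{(m-j)!\,(m+j)!}\le\frac{96}{j^4}\,e^{-j^2/(2m)}.
$$

Here we used that the factorial ratio equals $\prod_{i=1}^j\big(1-\frac j{m+i}\big)$. For $x\in\{2,3\}$,

$$
|\omega(x)|=\frac{6}{x\prod_{j=1}^m|1-x/j^2|}.
$$

This is bounded independently of $m$, since the infinite product converges to a nonzero limit. Hence

$$
\sum_x|\omega(x)|(1+x)e^{x/(2m)}\le C_0
$$

for an absolute constant $C_0$.

The positive and negative parts of $\omega$ have the same mass $Z\in[1,C_0]$. Take $\mu_1=\omega_+/Z$ and $\mu_0=\omega_-/Z$. Their moments agree, and their masses at zero are as claimed. The last bound follows from $e^y\le1+ye^y$ for $y\ge0$. ∎

**Proof of Lemma 3.** First assume $R\le N/(8C_0)$. Put $\eta=1/(8C_0)$. By the Weierstrass theorem, composing the approximant with a fixed univariate polynomial reduces its error to $\eta$. This multiplies the degree by a constant. Call the result $P$, and let $K\ge1$ be its degree.

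Choose a constant $C_1\ge24$ with $3e^{-C_1/8}\le\eta$. If $K>N/C_1$, we are done. Otherwise, let $m=\lfloor N/(C_1K)\rfloor\ge1$ and take $\mu_0,\mu_1$ from Lemma 5.

For $z\in\{0,1\}^R$, draw independent $x_v\sim\mu_{z_v}$ and set $Q(z)=\mathbb EP(x)$. The expectation of a monomial depends on $z_v$ only if the exponent of $x_v$ exceeds $m$. Therefore

$$
\deg Q\le K/m\le2C_1K^2/N.\tag{4}
$$

For $|x|>N$, Lemma 4 with $H=2$ gives

$$
|P(x)-\operatorname{MISS}(x)|\le3e^{6K|x|/N}\le3e^{|x|/(4m)}\le3e^{-N/(4m)}e^{|x|/(2m)}.
$$

The expectation of the last expression is at most

$$
3e^{-N/(4m)+C_0R/m}\le3e^{-N/(8m)}\le\eta.
$$

With $p=\mu_1(0)\ge1/C_0$, it follows that

$$
\big|Q(z)-\big(1-(1-p)^{|z|}\big)\big|\le2\eta.
$$

Now (F2) applies with $\delta=1/(2C_0)$ and $H=2$, giving $\deg Q=\Omega(\sqrt R)$. By (4), $K=\Omega(N^{1/2}R^{1/4})$.

For general $R\le N/2$, put $N'=\lceil N/2\rceil$ and $R'=\min(R,\lfloor N'/(8C_0)\rfloor)$. If $R'=0$, then $N$ is bounded, and the claim holds because MISS is nonconstant. Otherwise $R'=\Omega(R)$. Fix $x_v=1$ for $v>R'$ and apply the preceding argument on $\Delta_{R',N'}$. ∎

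### A.3 Constructions

For an integer $t\ge1$, call a value $v$ *$t$-isolated* if $c_v=1$ and $c_w=0$ whenever $0<|w-v|<t$. Let $I_{v,t}$ be the indicator of this event, and put $Z_t=\sum_vI_{v,t}$. Then

$$
\operatorname{maxmin}(h)=\sum_{t=1}^V\mathbf 1[Z_t\ge1].\tag{5}
$$

**Lemma 6.** *Let $s\ge1$ be an integer, and let $S$ be a set of at most $s$ values. On all inputs of length $n$, the product $\prod_{v\in S}I_{v,t}$ is within $2^{-s}$ of a polynomial in $c$ of degree at most $2s+4\sqrt{ns}$.*

*Proof.* Let $m=\lceil2\sqrt{n/s}\rceil$ and define

$$
F(x)=\frac{n\,(1-T_m(1-2x/n))}{2m^2x},\qquad A(x)=F(x)^{2s}\prod_{i=1}^s\Big(1-\frac xi\Big).
$$

The function $F$ is a polynomial of degree $m-1$. It satisfies $F(0)=1$ and $0\le F(x)\le s/(4x)$ on $(0,n]$. Thus $A(0)=1$, and $A$ vanishes at $1,\dots,s$. For integers $s<x\le n$,

$$
|A(x)|\le\Big(\frac s{4x}\Big)^{2s}\binom{x-1}{s}\le\Big(\frac{es}{16x}\Big)^s.
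$$

If $S$ is empty, the target is $1$. If two members of $S$ are at distance less than $t$, it is $0$. Otherwise, let $U$ be the set of values at distance less than $t$ from $S$, and use the polynomial

$$
A(x)\prod_{v\in S}c_v,\qquad\text{where }x=\sum_{w\in U}c_w-|S|.\tag{6}
$$

Its degree is at most $2s+2s(m-1)\le2s+4\sqrt{ns}$.

If $c_v=0$ for some $v\in S$, both (6) and the target vanish. Otherwise $0\le x\le n$, and the target equals $1$ exactly when $x=0$. For $0\le x\le s$, expression (6) is exact. For $x>s$, the AM–GM inequality gives

$$
\prod_{v\in S}c_v\le(1+x/|S|)^{|S|}\le(1+x/s)^s\le(2x/s)^s.
$$

So (6) has absolute value at most $(e/8)^s\le2^{-s}$. ∎

**Proof of Theorem 1(b).** Take $s=\lceil\log_2(4n+4)\rceil$ and apply (6) to each singleton $\{v\}$. Summing over $v$ gives polynomials $\tilde Z_t$ with $|\tilde Z_t-Z_t|\le1/4$.

All roots of $1-T_m$ are real, so $A$ splits into real linear factors. Each singleton polynomial is therefore a product of $k=1+\deg A=O(\sqrt{n\log n})$ affine functions of $c$. At fixed length, every affine function of $c$ is a sum-pooled feature.

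Use one coordinate of the representation for each pair $(v,t)$, and let $\phi_1,\dots,\phi_k$ supply its factors. Set $\alpha_{1,\dots,k}=(1,\dots,1)$ and all other coefficients to zero. Each $\tilde Z_t$ is then a linear function of $\bar f(h)$.

For ReLU, we have exactly

$$
\mathbf 1[Z_t\ge1]=2\sigma(\tilde Z_t-\tfrac14)-2\sigma(\tilde Z_t-\tfrac34).
$$

For tanh, the expression $\frac12+\frac12\tanh\big(2\ln(3n)(\tilde Z_t-\frac12)\big)$ is within $1/(3n)$ of the same indicator. Sum over $t$ and use (5). Since $|\tilde Z_t|\le n+1$, the bounds on $W$ and $B$ follow. ∎

**Proof of Theorem 3.** By Section 2, we must determine the least degree of a polynomial in $c$ within $1/3$ of maxmin.

For $n\ge8$, the lower bound follows from (1) and Lemma 3 with $N=\lfloor n/2\rfloor$ and $R=\min(V,\lfloor n/4\rfloor)$. Smaller $n$ affect only the constant.

For the upper bound, fix $t\le V$. Distinct $t$-isolated values are at least $t$ apart. Hence $Z_t\le R_t:=\lfloor V/t\rfloor+1$, where $V/t\le R_t\le2V/t$. Set

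$$
j_t=\big\lceil\sqrt{R_t}\,\log_2(32t^2)\big\rceil,\qquad q_t(z)=\frac{T_{j_t}\big(1+2(1-z)/R_t\big)}{T_{j_t}(1+2/R_t)}.
$$

The denominator is at least $\frac12(1+2/\sqrt{R_t})^{j_t}\ge16t^2$. Therefore $1-q_t(Z_t)$ is within $1/(16t^2)$ of $\mathbf 1[Z_t\ge1]$.

All roots of $q_t$ are positive and $q_t(0)=1$, so $q_t(z)=\prod_i(1-z/\zeta_i)$ with $\zeta_i>0$. Substitute $Z_t=\sum_vI_{v,t}$ and expand into products of at most $j_t$ indicators. The absolute values of the coefficients sum to at most

$$
\prod_i\Big(1+\frac{V+1}{\zeta_i}\Big)=q_t(-V-1)\le T_{j_t}(1+6t)\le(14t)^{j_t}.
$$

Choose

$$
s=\max_{t\le V}\big\lceil j_t\log_2(14t)+\log_2(16t^2)\big\rceil.
$$

Since $\log^2(2t)/\sqrt t$ is bounded, $s=O(\sqrt V)$. Replace every product of indicators by its approximation from Lemma 6. This adds error at most $1/(16t^2)$ for each $t$.

By (5), the total error is at most $\sum_t1/(8t^2)<1/3$. The degree is at most $2s+4\sqrt{ns}=O(n^{1/2}V^{1/4})$. ∎

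**Proof of Proposition 1.** Pool one-hot vectors to obtain $c$. The nonnegative integer

$$
y_{v,t}=c_v+2\sum_{0<|w-v|<t}c_w
$$

equals $1$ exactly when $v$ is $t$-isolated. With $\sigma$ the ReLU,

$$
I_{v,t}=\sigma(y_{v,t})-2\sigma(y_{v,t}-1)+\sigma(y_{v,t}-2),\qquad \mathbf 1[Z_t\ge1]=\sigma(Z_t)-\sigma(Z_t-1).
$$

These identities define the two hidden layers, and (5) gives the output. ∎

**Proof of Proposition 2.** For each $a=0,\dots,\lceil\log_2n\rceil$, draw $\lceil C\ln n\rceil$ independent subsets of $[n]$, keeping each position independently with probability $2^{-a}$. Let $\mathcal J$ be the resulting list of $O(\log^2n)$ subsets. Define

$$
Y_{i,t}(h)=\prod_{J\in\mathcal J}\Big(1-\sum_{j\in J\setminus\{i\}}\mathbf 1[|h_i-h_j|<t]\Big).
$$

This is a sum of functions of at most $|\mathcal J|+1$ positions.

Fix $h,i,t$, and let $w$ count the positions $j\ne i$ with $|h_i-h_j|<t$. If $w=0$, then $Y_{i,t}=1$. Otherwise, choose $a$ with $2^{a-1}<w\le2^a$. A subset drawn at rate $2^{-a}$ contains exactly one of these positions with probability at least $1/(2e)$, and its factor then vanishes. For large $C$, we thus have $Y_{i,t}=0$ except with probability at most $1/(10n^3)$.

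By a union bound over $i$ and $t$, for each fixed $h$ the random function

$$
\sum_{t=1}^n\mathbf 1\Big[\sum_iY_{i,t}(h)>\tfrac12\Big]
$$

equals $\operatorname{maxmin}(h)$ with probability at least $1-1/(10n)$. It takes values in $[0,n]$, so its mean is within $1/10$ of maxmin.

Apply Hoeffding's inequality and a union bound over the $(n+1)^n$ inputs. Some average of $O(n^3\log n)$ independent copies has error at most $1/5$ everywhere.

The sums $\sum_iY_{i,t}$ are integers. We may therefore replace each threshold by $\frac12+\frac12\tanh\big(\beta(\sum_iY_{i,t}-\frac12)\big)$, with $\beta$ large enough that the total error stays below $1/3$. The output weight is $n/2$. ∎
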